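\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{exmp}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\nul}{\mathit{null}}

\title{A Short Proof of the Conditions for Certain Models\\ in Statistical Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training data often has missing values. A model is called certain if it minimizes the training loss however these values are filled in. Zhen et al.\ gave conditions for the existence of certain models in linear regression and linear support vector machines (SVM), with a separate proof for each. We derive both from one short argument, which compares a certain model first with the zero model and then with a model that has no zero coefficient. The argument uses no derivatives, multipliers, or convexity. It gives the regression theorem exactly as stated. It gives the SVM theorem with one correction, which a counterexample shows to be necessary, and it replaces that theorem's two sets of conditions by one.
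\end{abstract}

\section{Introduction}

A user who wants to learn from incomplete data will usually \emph{repair} it first, by imputing the missing values. Good imputation is costly, and the effort is wasted when the learned model does not depend on the imputed values. It is therefore useful to recognize this situation in advance.

Zhen, Aryal, Termehchy, Aghasi, and Chabada \cite{zhen2024} call a model \emph{certain} if it is optimal for every repair. Their main results characterize the existence of certain models for linear regression \cite[Theorem~4.2]{zhen2024} and for linear SVM \cite[Theorem~5.4]{zhen2024}. Both proofs follow a first-order optimality condition as the repair changes. For regression, this takes a preliminary lemma about the gradient. For SVM, it takes three lemmas, subgradients whose multipliers vary with the repair, and a case distinction on whether an incomplete example lies on the margin.

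However, both results can be obtained by comparing values of the loss. A certain model must do at least as well as any competitor, even on the repair that suits the competitor best. For almost every competitor, that repair makes the incomplete examples cost nothing. In this paper, we turn this observation into a proof. Our contributions are as follows.

\begin{itemize}
\item We characterize certain models for a class of losses that includes linear regression and linear SVM. The proof consists of two comparisons and uses no lemmas (Section~\ref{sec:certain}).
\item We deduce the regression theorem of \cite{zhen2024} in full, with no rank assumption. We also show how to read it off a single quadratic identity (Section~\ref{sec:regression}).
\item We deduce the SVM theorem. One of its implications is false if it is applied to a single random repair, as it is in the algorithm of \cite{zhen2024}. We give a counterexample, prove a corrected form of that implication, and prove the other implications as stated (Section~\ref{sec:svm}).
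\item We show that the same two comparisons characterize approximately certain models when the missing values are unrestricted (Section~\ref{sec:approx}).
\end{itemize}

\section{Background}

\subsection{Supervised Learning}

A training set consists of an $n\times d$ matrix $\bX=(x_{ij})$ and a label vector $\by$. The rows $\bx_i$ of $\bX$ are the \emph{examples}, and its columns $\bz_j$ are the \emph{features}. A \emph{model} is a vector $\bw\in\R^d$, and its \emph{loss} is
\[
L(\bX,\bw)=\rho(\bw)+\sum_{i=1}^n \ell_i(\bw^T\bx_i).
\]
We assume only that $\rho:\R^d\to\R$ is continuous and that each $\ell_i$ is a continuous function from $\R$ \emph{onto} $[0,\infty)$. The two cases of interest are
\begin{align*}
\text{linear regression:}\quad & \rho(\bw)=0, & \ell_i(t)&=(t-y_i)^2;\\
\text{linear SVM:}\quad & \rho(\bw)=\tfrac12\|\bw\|_2^2, & \ell_i(t)&=C\max\{0,1-y_it\},
\end{align*}
where $C>0$ and $y_i\in\{-1,1\}$ for SVM.

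\subsection{Missing Values and Repairs}

Some entries of $\bX$ may be missing, which we write as $x_{ij}=\nul$. An example or feature is \emph{incomplete} if it contains such an entry. Let $I$ index the incomplete examples and $J$ the incomplete features. As in \cite{zhen2024}, a \emph{repair} $\bX^r$ replaces each missing entry by an arbitrary real number. We write $\bX^0$ for the repair that replaces all of them by $0$. The loss on the complete examples alone is
\[
L_c(\bw)=\rho(\bw)+\sum_{i\notin I}\ell_i(\bw^T\bx_i).
\]
Since $\ell_i\ge0$, we have $L_c(\bw)\le L(\bX^r,\bw)$ for every model and every repair.

\section{Certain Models}\label{sec:certain}

In this section, we recall the definition of certain models and characterize them.

\begin{definition}[Certain Model \cite{zhen2024}]
A model $\bw$ is \emph{certain} if $L(\bX^r,\bw)\le L(\bX^r,\bv)$ for every repair $\bX^r$ and every model $\bv$.
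\end{definition}

The next theorem says that a certain model ignores the incomplete features, pays nothing for the incomplete examples, and is optimal for the complete ones.

\begin{theorem}\label{thm:main}
A model $\bw$ is certain if and only if
\begin{enumerate}
\item[(a)] $w_j=0$ for all $j\in J$,
\item[(b)] $\ell_i(\bw^T\bx_i^0)=0$ for all $i\in I$, and
\item[(c)] $\bw$ minimizes $L_c$ over $\R^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (a)--(c) hold, then $L(\bX^r,\bw)=L_c(\bw)\le L_c(\bv)\le L(\bX^r,\bv)$ for all $\bX^r$ and $\bv$. Conversely, let $\bw$ be certain.

\emph{Compare $\bw$ with the zero model.} We have $L(\bX^r,\bw)\le L(\bX^r,\mathbf 0)$, and the right side is the same for all repairs. If $x_{ij}=\nul$ and $w_j\neq0$, then varying $x^r_{ij}$ would make $\ell_i(\bw^T\bx_i^r)$, and hence the left side, arbitrarily large. This proves (a).

\emph{Compare $\bw$ with a model $\bv$ that has no zero coefficient.} Each incomplete example can be repaired so that $\bv^T\bx_i^r$ takes any value we choose, and we choose a zero of $\ell_i$. For the resulting repair, (a) gives
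\[
L_c(\bw)+\sum_{i\in I}\ell_i(\bw^T\bx_i^0)\;=\;L(\bX^r,\bw)\;\le\;L(\bX^r,\bv)\;=\;L_c(\bv).
\]
The two ends of this chain do not involve $\bX^r$. Such models $\bv$ are dense in $\R^d$ and $L_c$ is continuous, so the inequality between the ends holds for every $\bv$. This proves (c), and taking $\bv=\bw$ proves (b).
\end{proof}

\section{Certain Models for Linear Regression}\label{sec:regression}

Here $L(\bX,\bw)=\|\bX\bw-\by\|_2^2$. We use the normal equations: a model minimizes a least-squares loss if and only if its residue is orthogonal to every feature.

\subsection{Conditions for Having Certain Models}

Let $\bw^\bullet$ be any least-squares fit on the complete features, that is, any minimizer of $L(\bX^0,\cdot)$ subject to (a). Its residue is $\be=\bX^0\bw^\bullet-\by$. The vector $\bX^0\bw^\bullet$ is the orthogonal projection of $\by$ onto the span of the complete features. Thus $\be$ is orthogonal to these features and does not depend on the choice of $\bw^\bullet$.

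\begin{theorem}[{\cite[Theorem~4.2]{zhen2024}}]\label{thm:regression}
Linear regression has a certain model if and only if, for every $j\in J$,
\[
\text{1) } e_i=0 \text{ whenever } x_{ij}=\nul,
\qquad\text{and}\qquad
\text{2) } \sum_{i:\,x_{ij}\neq\nul}x_{ij}e_i=0 .
\]
In that case $\bw^\bullet$ is certain.
\end{theorem}

\begin{proof}
A certain model satisfies (a) and is optimal for $\bX^0$, so it is one of the choices of $\bw^\bullet$. It therefore suffices to apply Theorem~\ref{thm:main} to an arbitrary $\bw^\bullet$. Condition (a) holds, and (b) is 1). Condition (c) says that $\sum_{i\notin I}x_{ij}e_i=0$ for all $j$. Given 1), this is automatic for $j\notin J$, and it is 2) for $j\in J$.
\end{proof}

A reader who wants only regression can bypass Theorem~\ref{thm:main}. The next proof starts from the normal equations, as \cite{zhen2024} does, but obtains the preliminary lemma and both conditions as the three coefficients of one polynomial.

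\begin{proof}[Direct proof]
Let $\bw$ be certain, and put $\bu=\bX^0\bw-\by$. Repair one missing entry $x_{ij}$ by $t$ and all others by $0$. The normal equation for feature $j$ reads
\[
w_jt^2+u_it+\langle\bz_j^0,\bu\rangle=0\qquad\text{for all }t\in\R,
\]
so all three coefficients vanish, for every missing entry. The first shows that $\bw$ is a choice of $\bw^\bullet$, so $\bu=\be$. The other two are then 1) and 2). Conversely, $\bw^\bullet$ has residue $\be$ in every repair, and 1) and 2) make $\be$ orthogonal to every repaired feature.
\end{proof}

\subsection{Checking and Learning Certain Models}

It is enough to fit $\bw^\bullet$ once and test 1) and 2) in $O(nd)$ further operations. This is Algorithm~1 of \cite{zhen2024}.

\section{Certain Models for SVM}\label{sec:svm}

For SVM, the functions $L_c$ and $L(\bX^r,\cdot)$ are strictly convex and tend to infinity with $\|\bw\|_2$. Each therefore has a unique minimizer. We denote these minimizers by $\bw^\diamond$ and $\bw^r$, respectively.

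\subsection{Conditions for Having Certain Models}

We say that a model $\bw$ \emph{passes} if it satisfies (a) and (b). For the hinge loss, this means
\begin{equation}\label{eq:pass}
w_j=0\quad\text{for all } j\in J,
\qquad
y_i\sum_{j:\,x_{ij}\neq\nul}w_jx_{ij}\ge1\quad\text{for all } i\in I.
\end{equation}
Theorem~5.4 of \cite{zhen2024} asserts that a certain model exists exactly when one of the following holds.
\begin{description}
\item[Set 1.] The model $\bw^\diamond$ passes, with strict inequalities in \eqref{eq:pass}.
\item[Set 2.] The model $\bw^r$ trained on a random repair passes.
\end{description}
No distribution is specified for the random repair. The next theorem shows that Set~1 alone is the right condition once its inequalities are made weak. It also shows how Set~2 can be made precise.

\begin{theorem}\label{thm:svm}
For linear SVM, the following are equivalent:
\begin{enumerate}
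\item[(i)] a certain model exists;
\item[(ii)] $\bw^\diamond$ passes;
\item[(iii)] $\bw^r$ passes for every repair;
\item[(iv)] $\bw^r$ passes for a dense set of repairs.
\end{enumerate}
In that case $\bw^\diamond$ is the only certain model.
\end{theorem}

\begin{proof}
Condition (c) says that $\bw=\bw^\diamond$. Hence Theorem~\ref{thm:main} gives the equivalence of (i) and (ii), and the last sentence. When (i) and (ii) hold, $\bw^r=\bw^\diamond$ for every repair, which gives (iii) and so (iv).

Assume (iv), and take $\bX^r$ and $\bX^s$ in the dense set. The loss of a passing model does not depend on the repair, so
\[
L(\bX^s,\bw^r)=L(\bX^r,\bw^r)\le L(\bX^r,\bw^s)=L(\bX^s,\bw^s)\le L(\bX^s,\bv)\qquad\text{for all }\bv .
\]
By continuity in $\bX^s$, the inequality between the ends holds for every repair. Thus $\bw^r$ is certain.
\end{proof}

Theorem~\ref{thm:svm} gives the ``only if'' direction of \cite[Theorem~5.4]{zhen2024}, whichever repair is drawn, and it gives the sufficiency of Set~1. It gives the whole statement if Set~2 is required to hold for every repair, or with probability one under a distribution of full support. Some such requirement is needed, because one passing repair does not imply that a certain model exists.

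\begin{exmp}\label{ex:counter}
Let $C=1$. Take the complete examples $(2,1)$ and $(-2,-1)$, with labels $1$ and $-1$, and $k\ge1$ copies of $(1,\nul)$, with label $1$. Let $t_1,\dots,t_k$ be the repairing values. The model $(1,0)$ passes, and its loss is $\frac12$ in every repair.

Suppose that $\min_i t_i\le0\le\max_i t_i$. For any model $\bv$, some $i$ has $v_2t_i\le0$, so the loss of $\bv$ is at least
\begin{equation}\label{eq:half}
\tfrac12v_1^2+\max\{0,1-v_1\}\;\ge\;\tfrac12(v_1-1)^2+\tfrac12\;\ge\;\tfrac12 .
\end{equation}
Hence $\bw^r=(1,0)$, and Set~2 holds for this repair. However, when all $t_i=1$, the model $(\frac12,\frac12)$ has the smaller loss $\frac14$. So no certain model exists. Zero imputation and mean imputation both produce a misleading repair here, and independent standard normal values produce one with probability at least $1-2^{1-k}$.
\end{exmp}

\subsection{Checking and Learning Certain Models}

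By Theorem~\ref{thm:svm}, it is enough to train $\bw^\diamond$ on the complete examples and test \eqref{eq:pass}. If the test succeeds, $\bw^\diamond$ is the certain model. Otherwise there is none. Algorithm~2 of \cite{zhen2024} tests Set~1 and, on failure, trains again on an arbitrary repair. With weak inequalities in the first test, this second training is unnecessary. Example~\ref{ex:counter} shows that it can also return a wrong answer.

\paragraph{Kernel SVM.} Our argument uses linearity in the features, and we do not reprove the kernel and neural network results of \cite{zhen2024}. We note only that the polynomial-kernel condition of \cite[Theorem~6.1]{zhen2024}, which requires every support vector to vanish on $J$, fails to be necessary already for the kernel $\bx_i^T\bx_j$. Let $C=1$, give the label $1$ to $(1,\pm1)$ and $(2,\nul)$, and give the label $-1$ to $(-1,\pm1)$. The bound \eqref{eq:half} applies to $L_c$ and shows that $\bw^\diamond=(1,0)$. This model passes and is therefore certain, although no complete example vanishes on $J$.

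\section{Approximately Certain Models}\label{sec:approx}

The proof of Theorem~\ref{thm:main} only compares losses, so it tolerates an additive error.

\begin{definition}[Approximately Certain Model \cite{zhen2024}]
Given $\varepsilon\ge0$, a model $\bw$ is \emph{approximately certain} if $L(\bX^r,\bw)\le L(\bX^r,\bv)+\varepsilon$ for every repair $\bX^r$ and every model $\bv$.
\end{definition}

\begin{theorem}
A model $\bw$ is approximately certain if and only if it satisfies (a) and $L(\bX^0,\bw)\le\inf L_c+\varepsilon$.
\end{theorem}

\begin{proof}
If the conditions hold, then $L(\bX^r,\bw)=L(\bX^0,\bw)\le L_c(\bv)+\varepsilon\le L(\bX^r,\bv)+\varepsilon$. For the converse, add $\varepsilon$ to the right side of both comparisons in the proof of Theorem~\ref{thm:main}. The first still gives (a). The second gives $L(\bX^0,\bw)\le L_c(\bv)+\varepsilon$ for a dense set of $\bv$, and hence for all $\bv$.
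\end{proof}

For regression and SVM the minima are attained, so two trainings decide the question. An approximately certain model exists exactly when the optimal loss without the incomplete \emph{features} exceeds the optimal loss without the incomplete \emph{examples} by at most $\varepsilon$. The algorithms in \cite[Section~8]{zhen2024} confine the missing values to bounded intervals. In that setting our condition remains sufficient, but we do not claim that it is necessary.

\section{Related Work}

\noindent\textbf{Certain Models.} The definitions and the regression and SVM conditions come from \cite{zhen2024}, which extends a workshop paper by Zhen, Chabada, and Termehchy \cite{zhen2023}. For these two losses, \cite{zhen2024} already identifies condition (a) and traces it to the unboundedness of the repairing values. Our main addition is the second comparison in Theorem~\ref{thm:main}, which replaces the analysis of subgradients. Later work asks for the fewest examples whose repair yields a certain model \cite{zhen2025}. We know of no earlier simplification of the proofs in \cite{zhen2024}.

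\smallskip
\noindent\textbf{Most Favorable Repairs.} Filling in a missing value so that its example costs nothing is an old idea. In the missing-plot technique of Allan and Wishart \cite{allan1930} and Yates \cite{yates1933}, missing \emph{responses} receive values with zero residue, which reproduces the least-squares fit to the observed data. Minimizing over the uncertain data as well as the model is used for SVM by Bi and Zhang \cite{bi2004}, and Beck and Ben-Tal \cite{beck2009} study it under the name of optimistic counterpart. Our second comparison applies this idea to missing features. The density step handles the models for which no cost-free repair exists.

\smallskip
\noindent\textbf{Learning over Possible Worlds.} Karla\v{s} et al.\ \cite{karlas2020} study nearest-neighbor predictions that agree across all repairs. Zhu et al.\ \cite{zhu2024} use zonotopes to enclose all ridge regression models that can arise from uncertain data. These works concern predictions and sets of models, whereas our question is whether a single model is always optimal.

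\section{Conclusion}

A model is certain exactly when it ignores the incomplete features, has zero loss on the incomplete examples, and is optimal for the complete examples. Two comparisons prove this. The regression theorem of Zhen et al.\ and a corrected, simpler form of their SVM theorem follow by substituting the loss.

\begin{thebibliography}{9}

\bibitem{allan1930}
F.~E. Allan and J.~Wishart.
A method of estimating the yield of a missing plot in field experimental work.
\emph{Journal of Agricultural Science} 20 (1930), 399--406.

\bibitem{beck2009}
A.~Beck and A.~Ben-Tal.
Duality in robust optimization: Primal worst equals dual best.
\emph{Operations Research Letters} 37 (2009), 1--6.

\bibitem{bi2004}
J.~Bi and T.~Zhang.
Support vector classification with input data uncertainty.
In \emph{Advances in Neural Information Processing Systems} 17, 2004.

\bibitem{karlas2020}
B.~Karla\v{s}, P.~Li, R.~Wu, N.~M. G\"urel, X.~Chu, W.~Wu, and C.~Zhang.
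Nearest neighbor classifiers over incomplete information: From certain answers to certain predictions.
arXiv:2005.05117, 2020.

\bibitem{yates1933}
F.~Yates.
The analysis of replicated experiments when the field results are incomplete.
\emph{Empire Journal of Experimental Agriculture} 1 (1933), 129--142.

\bibitem{zhen2024}
C.~Zhen, N.~Aryal, A.~Termehchy, A.~Aghasi, and A.~S. Chabada.
Certain and approximately certain models for statistical learning.
arXiv:2402.17926, 2024.
A version appeared in \emph{Proceedings of the ACM on Management of Data} 2(3), 2024. Statements and numbering cited here refer to the arXiv version.

\bibitem{zhen2023}
C.~Zhen, A.~S. Chabada, and A.~Termehchy.
When can we ignore missing data in model training?
In \emph{Workshop on Data Management for End-to-End Machine Learning (DEEM)}, 2023.

\bibitem{zhen2025}
C.~Zhen, Prayoga, N.~Aryal, A.~Termehchy, G.~Biwer, and L.~Alzamil.
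Learning over dirty data with minimal repairs.
arXiv:2503.13921, 2025.

\bibitem{zhu2024}
J.~Zhu, S.~Feng, B.~Glavic, and B.~Salimi.
Learning from uncertain data: From possible worlds to possible models.
arXiv:2405.18549, 2024.

\end{thebibliography}

\end{document}
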